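# First Order Schemes for the Continuous Q-function from Arbitrary Sample Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately, and at what cost, the value function and the Q-function of a discounted deterministic control problem can be learned from $N$ observed transitions of duration $h$. The starting points are arbitrary, except that they are $k$-dense for every action. For Lipschitz data and a large discount rate, Pareigis obtained the error estimate $C(k+k/h)$. We give a scheme with error $Ck$, uniformly in $h$. Up to logarithmic factors, a randomized algorithm reaches this accuracy in the maximum norm with storage $N$ and work $N/h$, the cost of ordinary value iteration. It also produces a feedback control of the same accuracy. We obtain the corresponding estimate for every discount rate and show that no method using the same data has a better order. With finitely many actions, the fully continuous problem is solved to accuracy $\varepsilon$ in $\varepsilon^{-(n+1)}$ operations, up to logarithms.

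**AMS Subject Classification:** 49L20, 65M15, 68T05, 90C05, 93C57

**Keywords:** reinforcement learning, sampled data, error estimates, B-splines, linear programming

**Running Head:** First Order Schemes for the Continuous Q-Function

## 1 Introduction

An agent that learns to control an unknown continuous system sees only finitely many short pieces of trajectories, and usually cannot choose where they begin. Two parameters describe such data: the duration $h$ of an observation and the distance $k$ between observations. An accurate control requires both to be small. In the usual grid methods, however, each time step causes a new error in space, so that a smaller $h$ may give a worse result.

Pareigis [14] analyzed this situation when the discount rate $\rho$ exceeds the Lipschitz constant $L_f$ of the dynamics. Let $V$ be the optimal value function, $V_h$ its discrete time version, and $V_h^k$ the piecewise affine approximation computed from data in the vertices of a grid. Let $V_Y$ be the limit of his Kronecker-algorithm, which accepts data in arbitrary points. Theorems 3 and 4 of [14] state

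$$\|V-V_h^k\|\le C\Big(\sqrt h+\frac{k}{\sqrt h}\Big),\qquad \|V_Y-V_h^k\|\le C\Big(k+\frac kh\Big).\tag{1}$$

The second estimate assumes a Lipschitz bound for $V_h^k$. With $N$ observations, the iteration costs about $N/h$ operations.

Estimates of the first kind go back to [3], [6] and [8]. For a special class of problems the bound $C(h+k/\sqrt h)$ is proved in [15]. A bound $C(h+k)$ for the vertex scheme is stated in [5], but it cannot hold for all Lipschitz data, see Example 5.2. Munos [13] obtained convergent learning schemes by using an observed displacement at a neighboring vertex. The estimates for nearest neighbor and aggregation methods in [1] and [16] divide the resolution by a power of one minus the discount factor, as in (1). One may also fit a model to the data and solve it on a much finer grid. This improves the accuracy, but multiplies storage and work by a power of $1/h$ that grows with the dimension.

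Our main result, Theorem 2, is an algorithm whose output satisfies

$$\|\hat V-V_h\|+\|\hat Q-Q_h\|\le Ck\tag{2}$$

with high probability, where $C$ does not depend on $h$. It uses the same data as the Kronecker-algorithm and, up to logarithms, the same storage and work. The comparison is with $V_h$ itself, so both $k/h$ and $k/\sqrt h$ disappear. For $\rho\le L_f$ we obtain (2) with $k$ replaced by a modulus $\omega(k)$, and the order is optimal in every case. To our knowledge, this accuracy has not previously been obtained at this cost, even for known dynamics.

Our approach combines several earlier ideas. We replace the Bellman equation by inequalities, as in approximate linear programming [4], its data-driven versions [12], and the method of polynomial subsolutions [10]. We join observed transitions to artificial trajectories, as in [7]. Smooth subsolutions are obtained by Krylov's method of shaking and mollifying [11]. The linear programs are solved by Sherman's method [17] in the form given in [9]. To pass from mean accuracy to uniform accuracy we repeatedly remove the states that are already settled, as Becker et al. [2] do for shortest paths. Two observations make these ideas work together here. For splines of logarithmic order, Bellman inequalities at the knots suffice, with no accumulating interpolation error. Moreover, the uniform error can be halved by solving the programs only to a fixed relative accuracy.

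Section 2 states the learning problem. In section 3 we discretize the state space and introduce the trial space. Section 4 contains a deterministic scheme for a single state and the fast algorithm for all states. Section 5 gives examples which show that the estimates are sharp.

As in [14], we do not discuss exploration. The data are given, and they may be placed in the worst possible way. All probabilities refer to random numbers drawn by the algorithm.

## 2 Formulation of the learning problem

Let $G\subset\mathbb R^n$ be bounded and let $A$ be a compact set of actions. The functions $f:G\times A\to\mathbb R^n$ and $g:G\times A\to[0,M_g]$ are continuous, and $|f|\le M_f$. They are Lipschitz continuous in the state, uniformly in the action, with constants $L_f,L_g>0$. As in [14], the solutions $\varphi_{x,a}$ of $\dot\varphi=f(\varphi,a)$, $\varphi(0)=x\in G$, remain in $G$ for all measurable controls. No regularity of $\partial G$ is needed. For $\rho>0$ put

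$$r_\tau(x,a)=\int_0^\tau e^{-\rho s}g(\varphi_{x,a}(s),a(s))\,ds,\qquad V(x)=\inf_{a(.)}r_\infty(x,a).$$

Fix $0<h\le1/\rho$ and a finite set $A_h$ of controls on $[0,h[$. We write

$$\beta=e^{-\rho h},\qquad \Phi_a(x)=\varphi_{x,a}(h),$$

and note that $1-\beta\ge\rho h/2$. A sequence $(a_t)_{t\ge0}$ in $A_h$ and a point $\xi_0\in G$ determine the trajectory $\xi_{t+1}=\Phi_{a_t}(\xi_t)$. Define

$$V_h(\xi_0)=\inf_{(a_t)}\sum_{t\ge0}\beta^tr_h(\xi_t,a_t),\qquad Q_h(x,a)=r_h(x,a)+\beta V_h(\Phi_a(x)).$$

Throughout, $\|.\|$ is the supremum norm, and $C$ denotes constants depending only on $n,\rho,L_f,L_g,M_g$. Gronwall's lemma gives, for $x,y\in G$,

$$\begin{aligned}|(\Phi_a(x)-x)-(\Phi_a(y)-y)|&\le(e^{L_fh}-1)|x-y|,\\ |r_h(x,a)-r_h(y,a)|&\le Ch\min\{1,|x-y|\}.\end{aligned}\tag{3}$$

**Definition 2.1** *Let $0<k\le1/2$. A sample of density $k$ consists of finite sets $Y_a\subset G$, $a\in A_h$, with $\operatorname{dist}(x,Y_a)\le k$ for all $x\in G$, together with the observations*

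$$z=\Phi_a(y),\qquad r=r_h(y,a),\qquad y\in Y_a.$$

*We put $Y=\bigcup_aY_a$ and $N=\sum_a|Y_a|$.*

The data of [14, Theorem 4] form a sample of density $2k$. The agent knows the sample and $k,h,\rho$. It does not know $f$, $g$ or their Lipschitz constants.

Errors will be measured by

$$\omega(k)=\int_0^\infty e^{-\rho\tau}\min\{1,ke^{L_f\tau}\}\,d\tau .$$

For $k\le 1/2$ we have $\omega(k)\ge k/\rho$. The order of $\omega(k)$ is $k$ if $\rho>L_f$, it is $k\log(1/k)$ if $\rho=L_f$, and it is $k^{\rho/L_f}$ if $\rho<L_f$.

The passage from $V_h$ to $V$ does not involve the sample. For finitely many actions it follows from the known technique of sum-up rounding [18]. We include the short argument.

**Proposition 2.2** *Let $A$ be finite and let $A_h$ consist of the constant controls. Then $0\le V_h-V\le C'\omega(h)$, where $C'$ may also depend on $M_f$ and $|A|$.*

**Proof.** Given a control $a(.)$, we construct a control $b(.)$ that is constant on each time step. For $u\in A$ let $W_u(\tau)=\int_0^\tau(1_{a(s)=u}-1_{b(s)=u})\,ds$. On $[th,(t+1)h[$ choose for $b$ an action $u$ maximizing

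$$W_u(th)+\int_{th}^{(t+1)h}1_{a(s)=u}\,ds.$$

These numbers have sum $h$, so the largest is positive. By induction $W_u(th)\ge-h$ for all $u$ and $t$. Since $\sum_uW_u=0$, we get $|W_u|\le|A|h$ at all times.

The functions $s\mapsto f(\varphi_{x,a}(s),u)$ are bounded and Lipschitz. Integration by parts against $W_u$ therefore gives

$$\Big|\int_0^\tau \big(f(\varphi_{x,a},a)-f(\varphi_{x,a},b)\big)ds\Big|\le C'h(1+\tau).$$

In the same way $|\int_0^\infty e^{-\rho s}(g(\varphi_{x,a},a)-g(\varphi_{x,a},b))\,ds|\le C'h$. Gronwall's lemma yields $|\varphi_{x,a}(\tau)-\varphi_{x,b}(\tau)|\le C'he^{L_f\tau}$. Hence the costs of $a$ and $b$ differ by at most $C'\omega(h)$. The inequality $V\le V_h$ is clear. □

## 3 State space discretization

### 3.1 Cells and chains

Tile $\mathbb R^n$ by a grid of half-open cubes of diameter $k$, and let $c(x)$ be the center of the cube containing $x$. Let $X$ be the set of centers with $\operatorname{dist}(c,Y)\le8k$. We call $c\in X$ *inner* if $\operatorname{dist}(c,Y)\le4k$, and *outer* otherwise.

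For $c\in X$ and $a\in A_h$ choose a point $y(c,a)\in Y_a$ nearest to $c$. Let $z(c,a)$ and $r(c,a)$ be its observations, and put

$$d(c,a)=\begin{cases}z(c,a)-y(c,a),&c\text{ inner},\\ z(c,a)-c,&c\text{ outer}.\end{cases}$$

Thus an inner cell uses the observed displacement, while an outer cell sends its points back towards $G$.

We have $|c-y(c,a)|\le\operatorname{dist}(c,Y)+k\le9k$. Each sample point is therefore used by at most $C$ centers, so that

$$|X|\,|A_h|\le CN.\tag{4}$$

The triangle inequality also gives the following facts.

- **(a)** If $\operatorname{dist}(x,G)\le13k/2$, then $c(x)\in X$.
- **(b)** If $c\in X$ and $|x-c|\le k$, then $|x-y(c,a)|\le10k$ and $\operatorname{dist}(x+d(c,a),G)\le6k$.
- **(c)** If in addition $c$ is outer, then $\operatorname{dist}(x,G)>2k$ and $\operatorname{dist}(x+d(c,a),G)\le k$.

**Definition 3.1** *A chain is a sequence $(x_t,c_t,a_t)$ in $\mathbb R^n\times X\times A_h$ with*

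$$|x_t-c_t|\le k,\qquad x_{t+1}=x_t+d(c_t,a_t).$$

*Its cost is $\sum_t\beta^tr(c_t,a_t)$. It is called strict if $c_t=c(x_t)$ for all $t$.*

By (a) and (b), every finite chain can be continued with arbitrary actions. Likewise, every $c\in X$ and every action sequence determine an infinite strict chain starting in $c$.

**Lemma 3.2** *There is a number $\Delta$ with $k\le\Delta\le C\omega(k)$ and the following property. If an infinite chain and a trajectory $(\xi_t)$ use the same actions, and $|x_0-\xi_0|\le10k$, then their costs differ by at most $\Delta/2$.*

**Proof.** Let $c_t$ be inner. By (3) and (b), every $\xi\in G$ satisfies

$$|x_{t+1}-\Phi_{a_t}(\xi)|+10k\le e^{L_fh}\big(|x_t-\xi|+10k\big).\tag{5}$$

If $c_t$ is outer, the same holds with $9k$ added on the right.

We show that outer steps are rare. Taking the infimum over $\xi$ in (5), we see that an inner step multiplies $\operatorname{dist}(x_t,G)+10k$ by at most $e^{L_fh}$. By (c), this quantity is at most $11k$ after an outer step and exceeds $12k$ before an outer step. Consecutive outer steps $s<t$ thus satisfy $e^{L_fh(t-s)}\ge12/11$, and

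$$\sum_{s\text{ outer}}e^{-L_fhs}\le12.$$

Now apply (5) with $\xi=\xi_t$ and iterate. We obtain

$$|y(c_t,a_t)-\xi_t|\le|x_t-\xi_t|+10k\le(20k+12\cdot9k)\,e^{L_fht}.$$

By (3), the costs differ by at most $Ch\sum_t\beta^t\min\{1,ke^{L_fht}\}$. This is at most $C\omega(k)$, because $\beta^t\le e^{1-\rho\tau}$ for $\tau\in[th,(t+1)h]$. □

Let $\Omega=\{x:\operatorname{dist}(x,X)\le k\}$. For $x\in\Omega$ let $U(x)$ be the infimum of the costs of all infinite chains starting in $x$, and put $U=0$ elsewhere. Then

$$0\le U\le M:=\max\Big\{1,\ \max_{c,a}\frac{r(c,a)}{1-\beta}\Big\}\le C.$$

The function $U$ is Borel measurable, since it is the uniform limit of its finite horizon versions, which are simple Borel functions. Both $U$ and $\Delta$ are used only in the proofs.

**Corollary 3.3** *Let $c\in X$, $|x-c|\le k$ and $a\in A_h$. Then*

1. *$|U(x)-V_h(\xi)|\le\Delta/2$ for all $\xi\in G$ with $|x-\xi|\le10k$;*
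2. *$|U(x)-U(c)|\le\Delta$;*
3. *the infimum of the costs of the infinite strict chains starting in $c$ is at most $U(c)+\Delta$;*
4. *$r(c,a)+\beta U(x+d(c,a))-U(x)\ge0$.*

**Proof.** Part 1 follows from Lemma 3.2 by taking infima. For parts 2 and 3, compare all the quantities with $V_h(y(c,a))$ in the same way. Part 4 follows by prefixing the step $(x,c,a)$ to a chain starting in $x+d(c,a)$. □

### 3.2 The trial space

Let $p\ge2$ be the least integer such that

$$\eta:=14np\,(2/\pi)^p\quad\text{satisfies}\quad 8M\eta\le(1-\beta)k.\tag{6}$$

Then $p\le C\log(2+1/(hk))$. Let $b$ be the centered B-spline of order $p$, that is, the density of a sum of $p$ independent uniform variables on $[-\frac12,\frac12]$. Its integer translates sum to one. Put

$$\kappa=\frac{k}{3p\sqrt n},\qquad B(x)=\kappa^{-n}\prod_{l=1}^nb(x_l/\kappa).$$

The points of $\kappa\mathbb Z^n$ are called *knots*. For bounded Borel functions $F$, and for bounded functions $\theta$ defined at least on the knots, set

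$$SF=B*F,\qquad P\theta(x)=\kappa^n\sum_{i\in\kappa\mathbb Z^n}B(x-i)\,\theta(i).$$

Both $SF(x)$ and $P\theta(x)$ are averages over points within distance $k/6$ of $x$. The trial functions are the splines $P\theta$.

The operator $S$ commutes with translations, whereas $P$ uses only values in the knots. The next lemma, an aliasing estimate of a standard type, allows us to exchange the two operators.

**Lemma 3.4** *Let $v=P\theta$ and $d\in\mathbb R^n$. Then*

$$\|(P-S)SF\|\le\eta\|F\|,\qquad\|(P-S)[v(.+d)]\|\le\eta\|\theta\|.$$

**Proof.** By scaling we may take $\kappa=1$. First let $n=1$ and consider the kernels

$$e_1(x,y)=\sum_{i\in\mathbb Z}b(x-i)b(i-y),\qquad e_2(x,y)=\int b(x-s)b(s-y)\,ds.$$

The Fourier transform $\hat b(\zeta)=(\sin(\pi\zeta)/(\pi\zeta))^p$ satisfies $\int|\hat b|\le1$. For any $\zeta$ and $l$, one of $|\zeta|$ and $|l-\zeta|$ is at least $|l|/2$. Poisson's summation formula, applied to $s\mapsto b(x-s)b(s-y)$, therefore gives

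$$|e_1-e_2|\le\sum_{l\ne0}\int|\hat b(\zeta)\hat b(l-\zeta)|\,d\zeta\le\sum_{l\ne0}2\Big(\frac2{\pi|l|}\Big)^p\le7(2/\pi)^p.$$

Fix $x$. Both kernels vanish for $|x-y|\ge p$. Both are probability densities in $y$ with respect to Lebesgue measure, and also with respect to counting measure on $\mathbb Z-d$. For either measure their $L^1$-distance is thus at most $14p(2/\pi)^p$.

In dimension $n$ the kernels are products of $n$ such densities, so their $L^1$-distance is at most $\eta$. Integration against $F(y)$ gives the first assertion. Summation against $\theta(y+d)$ over $y\in\mathbb Z^n-d$ gives the second. □

## 4 Algorithms for learning

Let $I$ be the set of knots within distance $5k/6$ of $X$. The unknowns are vectors $\theta\in\mathbb R^I$, extended by zero to the other knots.

Let $\mathcal T$ be the set of all triples $j=(i_j,c_j,a_j)$, where $i_j$ is a knot, $c_j\in X$, $a_j\in A_h$ and $|i_j-c_j|\le2k/3$. We write $d_j=d(c_j,a_j)$ and $r_j=r(c_j,a_j)$. By (4), both $|I|$ and $|\mathcal T|$ are at most $CNp^n$.

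For $j\in\mathcal T$ and $c\in X$ define the Bellman defect and the corrected value

$$\begin{aligned}D_j(\theta)&=P\theta(i_j)-r_j-\beta P\theta(i_j+d_j),\\ \ell_\theta(c)&=SP\theta(c)-\frac1{1-\beta}\max_{j\in\mathcal T}D_j(\theta).\end{aligned}\tag{7}$$

All knots that enter (7) belong to $I$. For the knots near $i_j+d_j$ this follows from (a) and (b). Hence, if $\theta_F$ denotes the restriction of $SF$ to $I$, Lemma 3.4 shows that

$$|P\theta_F-S^2F|\le\eta\|F\|\quad\text{at every point where (7) evaluates }P\theta_F.\tag{8}$$

### 4.1 Algorithm for a single state

Up to an error of order $\Delta$, every bounded $\theta$ provides a lower bound for $U$.

**Lemma 4.1** *If $\|\theta\|\le4M$, then $\ell_\theta(c)\le U(c)+2\Delta$ for all $c\in X$.*

**Proof.** Put $v=P\theta$, $u=Sv$ and $D=\max_jD_j(\theta)$. Consider a strict chain starting in $c$, and write $d=d(c_t,a_t)$. Lemma 3.4 gives

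$$u(x_t)-\beta u(x_{t+1})=S[v-\beta v(.+d)](x_t)\le P[v-\beta v(.+d)](x_t)+8M\eta.$$

The average on the right involves only knots $i$ with $|i-c_t|\le k/6+k/2$. For these, $(i,c_t,a_t)\in\mathcal T$. With (6) we get

$$u(x_t)-\beta u(x_{t+1})\le r(c_t,a_t)+D+(1-\beta)k.$$

Multiply by $\beta^t$ and sum. Then $\ell_\theta(c)$ is at most the cost of the chain plus $k$. Corollary 3.3(3) and $k\le\Delta$ finish the proof. □

This gives a deterministic scheme, which consists of one linear program for each state of interest.

**Theorem 1** *For every sample of density $k$ and every $x\in G$,*

$$\Big|\max_{\|\theta\|\le M}\ell_\theta(c(x))-V_h(x)\Big|\le C\omega(k).$$

**Proof.** Let $c=c(x)$. In view of Lemma 4.1 and Corollary 3.3(1), it suffices to show $\ell_{\theta_U}(c)\ge U(c)-2\Delta$. Note that $\|\theta_U\|\le M$.

The kernel of $S^2$ is supported in the ball of radius $k/3$, and $|i_j-c_j|\le2k/3$. We may therefore average Corollary 3.3(4) and obtain

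$$S^2U(i_j)\le r_j+\beta S^2U(i_j+d_j).$$

By (8), $D_j(\theta_U)\le2M\eta$ for all $j$. By (8) and Corollary 3.3(2), $SP\theta_U(c)\ge U(c)-\Delta-M\eta$. The claim follows from (6). □

### 4.2 Algorithm for all states

Solving one program for each cell would be too expensive. Instead we keep a table $w:X\to[0,M]$ and halve its error in each of a sequence of stages. In a stage with parameter $\varepsilon\le M$ we search only in the box

$$\Theta=\{\theta\in\mathbb R^I:\ |\theta(i)-w(\bar c(i))|\le3\varepsilon\text{ for all }i\in I\},$$

where $\bar c(i)\in X$ is a fixed center within distance $5k/6$ of $i$. Every $\theta\in\Theta$ satisfies $\|\theta\|\le4M$.

**The saddle point problem.** Let $\mathcal M$ be the set of all $\mu\in\mathbb R^{\mathcal T}$ with $\mu_j\ge0$ and $\sum_j\mu_j=1/(1-\beta)$. For a nonempty set $E\subset X$, let $\langle.\rangle_E$ denote the mean over $E$, and put

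$$\mathcal L_E(\theta,\mu)=\langle SP\theta\rangle_E-\sum_j\mu_jD_j(\theta).$$

The minimum of $\mathcal L_E(\theta,.)$ over $\mathcal M$ is $\langle\ell_\theta\rangle_E$. We compute a pair $(\theta,\mu)\in\Theta\times\mathcal M$ with duality gap at most $\varepsilon/64$, that is,

$$\max_{\theta'\in\Theta}\mathcal L_E(\theta',\mu)\le\langle\ell_\theta\rangle_E+\varepsilon/64.\tag{9}$$

For this we use the following result of Jambulapati and Tian.

**Proposition 4.2** ([9, Theorem 1]) *Let $\mathbf A$ be a matrix with $q\ge 2$ columns, each of $\ell^1$-norm at most $L$. Let $s$ bound the numbers of its rows, columns and nonzero entries. Consider the game*

$$\min_{\|u\|_\infty\le1}\ \max_{\lambda\ge0,\ \sum\lambda_j=1}\ u^T\mathbf A\lambda-\mathbf b^T\lambda+\mathbf c^Tu.$$

*For $0<\gamma\le L$, a pair with duality gap at most $\gamma$ can be computed deterministically in $O(sL\gamma^{-1}\log q)$ operations.*

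The method is an extragradient iteration which stores a fixed number of vectors.

**Trial chains.** Let $K=B*B$ and $K_0=B*B*B$. These are even probability densities, supported in the balls of radius $k/3$ and $k/2$. Put

$$m_{\rm out}(x)=\sum_j\mu_jK(x-i_j).$$

Let $T$ be the least integer with $\beta^T\le1/16$, so that $T\le4/(\rho h)$.

A *trial* from $c$ starts at a random point $x_0$ with density $K_0(.-c)$. For $t=0,\dots,T-1$ it chooses $j_t=j$ with probability $\mu_jK(x_t-i_j)/m_{\rm out}(x_t)$ and sets $x_{t+1}=x_t+d_{j_t}$. It is abandoned if $m_{\rm out}(x_t)=0$. Since $|x_t-c_{j_t}|\le k/3+2k/3$, a trial is a finite chain. It requires no new observations. The *return* of a completed trial is

$$J=\sum_{t<T}\beta^tr_{j_t}+\beta^Tw(c(x_T))\in[0,M].$$

This is a $T$-step update value, in which the state is rounded to a center only once.

Given $0<\delta<1$, let $\nu=\lfloor\log_2(M/k)\rfloor+1$ and $R=\lceil\log_2(\nu|X|/\delta)\rceil$. The algorithm has $\nu$ stages of at most $R$ rounds each.

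```
Q-SPLINE(sample, δ)
    w := 0,  ε := M
    while ε ≥ k                                    (one stage)
        E := X,  w' := w
        repeat R times, or until E is empty        (one round)
            compute (θ, μ) satisfying (9)
            for every c in E
                run a trial from c
                if it is completed and J ≤ ℓ_θ(c) + ε/4
                    accept:  w'(c) := J,  remove c from E
        w := w',  ε := ε/2
```

For $x\in G$ and $c=c(x)$ the output is

$$\hat V(x)=w(c),\qquad\hat Q(x,a)=r(c,a)+\beta\hat V(z(c,a)).$$

If a control is wanted as well, each center stores the $T$ actions of its last accepted trial, or arbitrary actions if there is none. The *learned feedback* reads the state $\xi$ at the times $0,Th,2Th,\dots$ and applies the actions stored in $c(\xi)$.

**Analysis.** For $|x-c_j|\le k$ put

$$\sigma_j(x)=r_j+\beta U(x+d_j)-U(x).$$

This is nonnegative by Corollary 3.3(4). For a completed trial let $\Sigma=\sum_{t<T}\beta^t\sigma_{j_t}(x_t)\ge0$. Telescoping gives

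$$\sum_{t<T}\beta^tr_{j_t}+\beta^TU(x_T)=U(x_0)+\Sigma.\tag{10}$$

Write $\|.\|_X$ for the maximum norm on $X$. Corollary 3.3(2), applied to $x_0$ and $x_T$, then yields

$$|J-U(c)-\Sigma|\le2\Delta+\tfrac1{16}\|w-U\|_X.\tag{11}$$

**Lemma 4.3** *Suppose that $\|w-U\|_X\le\varepsilon$ and $256\Delta\le\varepsilon\le M$. Then the expected number of centers accepted in one round is at least $|E|/2$.*

**Proof.** *Step 1: consequences of the small duality gap.* Define

$$m_0(x)=\frac1{|E|}\sum_{c\in E}K_0(x-c),\qquad m_{\rm in}(x)=m_0(x)+\beta\sum_j\mu_jK(x-i_j-d_j),$$

and

$$Z(c)=U(c)+2\Delta-\ell_\theta(c),\quad \Gamma=\sum_j\mu_j\int K(x-i_j)\sigma_j(x)\,dx,\quad \Xi=\int|m_{\rm in}-m_{\rm out}|.$$

The quantities $Z$, $\Gamma$ and $\Xi$ are nonnegative, the first by Lemma 4.1. We claim that

$$\langle Z\rangle_E+\Gamma+\varepsilon\,\Xi\le\varepsilon/32.\tag{12}$$

Take $F=U+\varepsilon\operatorname{sign}(m_{\rm in}-m_{\rm out})$, so that $\|F\|\le2M$. For $i\in I$, the value $SU(i)$ is an average over points within distance $k$ of $\bar c(i)$. By Corollary 3.3(2),

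$$|\theta_F(i)-w(\bar c(i))|\le\Delta+2\varepsilon\le3\varepsilon.$$

Hence $\theta_F\in\Theta$. Replace $P\theta_F$ by $S^2F$ in $\mathcal L_E(\theta_F,\mu)$. By (8) and (6), this changes the value by at most $2M\eta\,(1+2/(1-\beta))\le k\le\Delta$. Consequently

$$\begin{aligned}\mathcal L_E(\theta_F,\mu)&\ge\sum_j\mu_jr_j+\int F\,(m_{\rm in}-m_{\rm out})-\Delta\\ &=\int Um_0+\Gamma+\varepsilon\,\Xi-\Delta\\ &\ge\langle U\rangle_E+\Gamma+\varepsilon\,\Xi-2\Delta.\end{aligned}$$

By (9), the left side of (12) is at most $4\Delta+\varepsilon/64\le\varepsilon/32$.

*Step 2: the distribution of a trial.* Choose $c$ uniformly in $E$ and run its trial. Then $x_0$ has density $m_0$. Let $H=\max\{m_{\rm in},m_{\rm out}\}$ and use the convention $0/0=0$. For the analysis only, we discard the trial before step $t$ with probability $1-m_{\rm out}(x_t)/H(x_t)$. This includes the case in which it is abandoned. A surviving trial thus takes step $j$ with probability $\mu_jK(x_t-i_j)/H(x_t)$.

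Let $q_t$ be the density of $x_t$ on the event that the first $t$ steps are taken. Then $q_0=m_0$ and

$$q_{t+1}(x)=\sum_j\mu_jK(x-d_j-i_j)\,\frac{q_t(x-d_j)}{H(x-d_j)}.$$

We show by induction that

$$\sum_{s\le t}\beta^sq_s\le m_{\rm in}.\tag{13}$$

This is clear for $t=0$. If it holds for $t$, then the recursion and $m_{\rm in}\le H$ give

$$\sum_{s\le t+1}\beta^sq_s(x)\le m_0(x)+\beta\sum_j\mu_jK(x-d_j-i_j)=m_{\rm in}(x).$$

Since $\beta^t>1/16$ for $t<T$, (13) implies

$$\mathbb P(\text{discarded})\le16\int m_{\rm in}\Big(1-\frac{m_{\rm out}}H\Big)=16\int(m_{\rm in}-m_{\rm out})_+\le16\,\Xi.$$

Since $\sigma_j\ge0$, it also implies

$$\mathbb E\big[\Sigma\,1_{\text{not discarded}}\big]\le\sum_j\mu_j\int\frac{m_{\rm in}(x)}{H(x)}K(x-i_j)\sigma_j(x)\,dx\le\Gamma.$$

*Step 3: acceptance.* By (11), a completed trial satisfies

$$J-\ell_\theta(c)\le Z(c)+\Sigma+\varepsilon/16.$$

It is therefore accepted if it is not discarded and $Z(c)+\Sigma\le\varepsilon/16$. By Markov's inequality and (12), this fails with probability at most

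$$16\,\Xi+\frac{16}\varepsilon\big(\langle Z\rangle_E+\Gamma\big)\le\frac12.\qquad\square$$

We now come to the main result. We count real arithmetic operations, comparisons, integer parts, elementary functions and uniform random numbers at unit cost.

**Theorem 2** *Let $\rho>0$, $0<h\le1/\rho$ and $0<\delta<1$, and let any sample of density $k$ be given. With probability at least $1-\delta$, the output of Q-SPLINE satisfies*

$$\sup_{x\in G}|\hat V(x)-V_h(x)|+\sup_{x\in G,\,a\in A_h}|\hat Q(x,a)-Q_h(x,a)|\le C\omega(k),\tag{14}$$

*and the learned feedback, applied to the true system, has cost at most $V_h(x)+C\omega(k)$ from every $x\in G$. For $\rho>L_f$ these errors are at most $Ck$.*

*With $\Lambda=\log(2+N/(hk\delta))$, the algorithm needs at most*

$$C\,\frac Nh\,\Lambda^{2n+3}\ \text{ operations}\qquad\text{and}\qquad CN\Lambda^{2n}\ \text{ storage}.$$

*The feedback, if it is kept, occupies $|X|T$ further entries.*

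**Proof.** *Accuracy.* We show that, with probability at least $1-\delta$,

$$\|w-U\|_X\le\bar\varepsilon:=\max\{\varepsilon,256\Delta\}\tag{15}$$

holds whenever the condition of the outer loop is tested. Initially it holds because $0\le U\le M$.

Assume (15) at the beginning of a stage. By (11), the acceptance test and Lemma 4.1, every accepted trial satisfies

$$U(c)+\Sigma-2\Delta-\bar\varepsilon/16\le J\le U(c)+2\Delta+\bar\varepsilon/4.\tag{16}$$

As $\Sigma\ge0$, it follows that $|J-U(c)|\le\bar\varepsilon/2$.

If $\varepsilon<256\Delta$, both the accepted and the unchanged entries have error at most $256\Delta$, so (15) is preserved. If $\varepsilon\ge256\Delta$, Lemma 4.3 applies in every round, because $w$ is fixed during the stage. The expected size of $E$ after the stage is then at most $2^{-R}|X|\le\delta/\nu$. Except with probability $\delta/\nu$, all centers are accepted and the new error is at most $\varepsilon/2$. A union bound over the stages proves (15). From now on we work on the event that all centers are accepted in every stage with $\varepsilon\ge256\Delta$.

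At termination $\varepsilon<k\le\Delta$, so $\|w-U\|_X\le256\Delta$. Corollary 3.3(1) gives $\|\hat V-V_h\|\le257\Delta$. For $y=y(c(x),a)$ it follows that $|\hat Q(x,a)-Q_h(y,a)|\le257\Delta$. Moreover $|Q_h(y,a)-Q_h(x,a)|\le\Delta$, since Lemma 3.2 compares the trajectories from $x$ and from $y$ with the same chains from $c(x)$. This proves (14).

*The feedback.* If $M<256\Delta$, then $\Delta>1/256$, and the assertion holds because all costs lie in $[0,M_g/\rho]$. Otherwise there is a stage with $256\Delta\le\varepsilon<512\Delta$, in which all centers are accepted. The last accepted trial of each center therefore belongs to a stage with $\bar\varepsilon\le512\Delta$. By (16) it has $\Sigma\le164\Delta$.

Let $\xi_0\in G$ and apply the actions stored in $c(\xi_0)$. The corresponding trial has $|x_0-\xi_0|\le k$. Apply Lemma 3.2 to all infinite continuations of this trial and take the infimum. With (10) and Corollary 3.3(1) we obtain

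$$\sum_{t<T}\beta^tr_h(\xi_t,a_t)+\beta^TV_h(\xi_T)\le U(x_0)+\Sigma+\Delta/2\le V_h(\xi_0)+165\Delta.$$

Iterating this inequality and using $\beta^T\le1/16$, we see that the total cost is at most $V_h(\xi_0)+176\Delta$.

*Work and storage.* We have $p,\nu,R\le C\Lambda$. The set $X$ and the points $y(c,a)$ are found by listing the at most $C$ centers within distance $9k$ of each sample point and sorting the list. Centers and knots can then be located in $C\Lambda$ operations. At a given argument, all nonzero translates of a univariate B-spline of order at most $2p$ are computed by the usual recursion in $Cp^2$ operations.

Substitute $\theta(i)=w(\bar c(i))+3\varepsilon u_i$ and $\mu=\lambda/(1-\beta)$. Up to an additive constant, $-\mathcal L_E$ becomes a game as in Proposition 4.2. Its matrix has $|\mathcal T|\le CNp^n$ columns. Each column has at most $2p^n$ nonzero entries and $\ell^1$-norm at most

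$$L=\frac{6\varepsilon}{1-\beta}.$$

With $\gamma=\varepsilon/64$ we get $L/\gamma\le C/h$, independently of $\varepsilon$. Setting up and solving the game, and evaluating $\ell_\theta$ on $E$, thus take at most $CNh^{-1}\Lambda^{2n+1}$ operations and $CN\Lambda^{2n}$ storage.

One step of a trial involves at most $C|A_h|p^n$ triples and costs at most $C|A_h|\Lambda^{2n}$ operations. Its starting point is generated from $3pn$ uniform variables. By (4), all trials of one round cost at most $CNh^{-1}\Lambda^{2n}$. A trial needs only its current point and accumulated cost, unless its actions are to be kept. There are at most $\nu R\le C\Lambda^2$ rounds, which proves the stated bounds. □

Together with Proposition 2.2 we obtain the estimate for the fully continuous problem.

**Corollary 4.4** *Let $A$ be finite, let $A_h$ consist of the constant controls, and let $\rho>L_f$. With probability at least $1-\delta$,*

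$$\|\hat V-V\|\le C'(h+k),$$

*and the learned feedback is optimal up to $C'(h+k)$. In particular, uniform accuracy $\varepsilon$ is reached with $O(\varepsilon^{-n})$ observations and $O(\varepsilon^{-(n+1)}\log^{2n+3}(1/(\varepsilon\delta)))$ operations.* □

For comparison, (1) guarantees accuracy $\varepsilon$ for $h\sim\varepsilon^2$ and $k\sim\varepsilon^3$. This means $\varepsilon^{-3n}$ observations and about $\varepsilon^{-(3n+2)}$ operations. Even a bound $C(h+k/\sqrt h)$ for a known model leads to $\varepsilon^{-3n/2}$ vertices and about $\varepsilon^{-(3n/2+1)}$ operations of value iteration.

## 5 Examples

We first show that the order in Theorems 1 and 2 cannot be improved, whatever the computational effort.

**Theorem 3** *Let $\rho,L_f,h>0$ and $0<k\le1/2$. On $G=[0,1]^n$ there are two problems with one action and $L_g=M_g=1$ that have a common sample of density $k$, and whose values $V(0)=V_h(0)$ differ by at least $\frac14e^{-2\rho/L_f}\omega(k)$. Hence every algorithm errs by at least half this amount on one of the two problems, with probability at least $1/2$.*

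**Proof.** Let $s$ denote the first coordinate of the state, and let $g=s$. The other coordinates do not move. The first one has velocity

$$f^0(s)=L_f\min\{(s-k/4)_+,\,1-s\}\quad\text{or}\quad f^1(s)=L_f\min\{\max\{s-k/4,\,k/4\},\,1-s\}.$$

Both functions are nonnegative, have Lipschitz constant $L_f$ and vanish at $s=1$. They agree on the invariant set $\{s\ge k/2\}$. This set contains a finite set that is $k$-dense in $G$, and there the observations coincide.

For $f^0$ the origin is at rest, so its value is zero. For $f^1$ the trajectory from the origin reaches $k/2$ at time $2/L_f$. Afterwards $s(2/L_f+\tau)=\frac k4(1+e^{L_f\tau})$ as long as $s\le1/2$, and $s$ never decreases. Thus

$$s(2/L_f+\tau)\ge\tfrac14\min\{1,ke^{L_f\tau}\}.$$

Integration gives the assertion. □

The next two examples show that a change of scheme was necessary. A finer analysis of the schemes in [14] cannot give (2).

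**Example 5.1** Let $G=[0,1]$, with one action, $f=0$ and $g(x)=x$. Take the vertices $x_i=ik$, where $1/k$ is an integer. Then $V=V_h=V_h^k=x/\rho$. Choose the sample points $y_i=\min\{x_i+k/4,1\}$. The fixed point equation in the proof of [14, Theorem 4] becomes

$$V_Y(x_i)=\frac{1-\beta}\rho\,y_i+\beta\Big(\tfrac34V_Y(x_i)+\tfrac14V_Y(x_{i+1})\Big)\quad(x_i<1),\qquad V_Y(1)=\frac1\rho.$$

Let $N_t$ be binomial with parameters $t$ and $1/4$. For $t\ge1$ we have $\min\{1,kN_t\}\ge(N_t/t)\min\{1,kt\}$. Keeping only the terms with $t\ge1/(\rho h)$, we get

$$V_Y(0)\ge\frac{1-\beta}\rho\sum_t\beta^t\,\mathbb E\min\{1,kN_t\}\ge\frac{e^{-2}}{4\rho}\min\Big\{1,\frac k{\rho h}\Big\}.$$

So the term $k/h$ in (1) is attained, and the Kronecker-algorithm need not converge for $k=h\to0$.

**Example 5.2** Exact data in the vertices still leave the familiar error of numerical diffusion. Let $G=[-2,2]^2$, with one action, $g(x)=|x_2-x_1/2|$ and $f(x)=\chi(x)(1,\frac12)$. Here $\chi$ is Lipschitz, equals one on $[-1,1]^2$ and vanishes on $\partial G$. The cost $g$ is constant along trajectories, so $V(0)=0$.

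Triangulate the square grid of spacing $h$, where $1/h$ is an integer, so that $k=\sqrt2h$. Starting from the origin, each of the first $1/h$ steps ends in the midpoint of a vertical edge. Thus $V_h^k(0)$ is the expected cost of a random walk in which $x_2-x_1/2$ changes by $\pm h/2$ with equal probabilities during these steps. After $t\le1/h$ steps the mean of $g$ is of order $h\sqrt t$. Therefore $V_h^k(0)\ge c_0\sqrt k$, with $c_0>0$ depending only on $\rho$.

The computation is valid for every $\rho$, and also for the Euler version of the scheme considered in [5]. For $\rho>L_f$, Theorem 2 gives the error $Ck$ from the same observations.

## 6 Conclusions

The factor $1/h$ in the error of grid based Q-learning comes from the scheme and is not forced by the data. A sample of density $k$ determines $V_h$, $Q_h$ and a near optimal feedback to the exact order $\omega(k)$, which is $k$ for $\rho>L_f$. Up to logarithms, this order is reached with the storage and work of value iteration on the sample grid.

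The fast algorithm is randomized and works on a stored sample. Its constants and logarithmic factors grow quickly with the dimension, and we have not tested it numerically. It remains open whether a deterministic or an on-line version can have the same complexity.

## References

[1] E. Bayraktar and A. D. Kara. Approximate Q-learning for controlled diffusion processes and its near optimality. arXiv:2203.07499, 2022.

[2] R. Becker, A. Karrenbauer, S. Krinninger, and C. Lenzen. Near-optimal approximate shortest paths and transshipment in distributed and streaming models. arXiv:1607.05127, 2016.

[3] I. Capuzzo Dolcetta and H. Ishii. Approximate solutions of the Bellman equation of deterministic control theory. *Appl Math Optim 11:161-181*, 1984.

[4] D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Oper Res 51:850-865*, 2003.

[5] J. de Frutos and J. Novo. Optimal bounds for numerical approximations of infinite horizon problems based on dynamic programming approach. arXiv:2111.07371, 2021.

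[6] M. Falcone. A numerical approach to the infinite horizon problem of deterministic control theory. *Appl Math Optim 15:1-13*, 1987.

[7] R. Fonteneau, S. A. Murphy, L. Wehenkel, and D. Ernst. Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Ann Oper Res 208:383-416*, 2013.

[8] R. Gonzalez and M. Tidball. On the rates of convergence of fully discrete solutions of Hamilton-Jacobi equations. *INRIA, Rapport de Recherche 1376*, 1991.

[9] A. Jambulapati and K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. In *NeurIPS*, 2023. arXiv:2303.15627.

[10] M. Korda, D. Henrion, and C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. arXiv:1609.02762, 2016.

[11] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab Theory Related Fields 117:1-16*, 2000.

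[12] A. Martinelli, M. Gargiani, and J. Lygeros. Data-driven optimal control with a relaxed linear program. arXiv:2003.08721, 2020.

[13] R. Munos. A study of reinforcement learning in the continuous case by the means of viscosity solutions. *Machine Learning 40:265-299*, 2000.

[14] S. Pareigis. Numerical schemes for the continuous Q-function of reinforcement learning. Preprint, Lehrstuhl für Praktische Mathematik, Universität Kiel.

[15] E. A. Philipp, L. S. Aragone, and L. A. Parente. Fully discrete schemes for monotone optimal control problems. arXiv:1407.1790, 2014.

[16] D. Shah and Q. Xie. Q-learning with nearest neighbors. arXiv:1802.03900, 2018.

[17] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *STOC*, 2017.

[18] S. Sager, H. G. Bock, and M. Diehl. The integer approximation error in mixed-integer optimal control. *Math Program 133:1-23*, 2012.
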